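\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vecc}[1]{\mathbf{#1}}
\newcommand{\prob}[1]{\Pr\left[#1\right]}

\title{A Short Proof of Steady-State Diversity for Tiered Blockchain Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A tiered fee mechanism divides each block into parts with different delays and
prices, so that patient users can pay less than urgent ones. Kiayias,
Koutsoupias, Lazos and Panagiotakos proved that, for fixed tier sizes and
regular demand, there are stable prices and delays such that, from each tier to
the next, the delay grows and the price falls by at least prescribed factors.
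Demand is regular when a transaction's value is a discount (continuous, strictly
decreasing and vanishing with the delay) times a base value with a positive
conditional density on $[0,1]$. We give a self-contained proof of this theorem
in under a page. The prices are the cheapest ones at which no tier overflows in
expectation, and their decrease follows from averaging two inequalities. The
only tools are bounded convergence and the existence of a minimum on a compact
set. In the same steady-state model, we also give short proofs that the stable
prices for given delays are unique and that the delays can be chosen minimal.
\end{abstract}

\section{Introduction}

The transactions that compete for space on a blockchain are not equally urgent.
A trade may be worthless a few blocks after it is issued, while a routine
settlement can wait for hours. A mechanism with one posted price, such as
Ethereum's EIP-1559~\cite{EIP}, charges both the same, and under congestion the
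settlement may be priced out.

Kiayias, Koutsoupias, Lazos and Panagiotakos~\cite{KKLP} proposed to split each
block into \emph{tiers}. Tier $j$ has a size $B_j$, a delay $d_j$, and a price
$p_j$ that is adjusted as in EIP-1559. To keep the tiers distinct, the designer
fixes factors $\lambda_j>1$ and $0<\mu_j<1$ and asks that
\begin{equation}\label{eq:goal}
	d_{j+1}\ge\lambda_j d_j
	\qquad\text{and}\qquad
	p_{j+1}\le\mu_j p_j
\end{equation}
for all consecutive tiers. The prices, however, are set by supply and demand, so
it is not clear that this request can be met. The main theorem
of~\cite{KKLP} (Theorem~3 there) says that it can: for any fixed tier sizes and
any regular demand, some steady state satisfies~\eqref{eq:goal}.

Most of the original proof goes into the existence of steady-state prices. It
shows that demand is continuous by tracking the intervals of values that choose
each tier, determines the demand at extreme prices, and then analyzes the limit
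of an infinite process of price increases. The delays are chosen by a union
bound over all tiers and transactions, and the conclusion uses a further result
that all tiers are full.

\medskip\noindent
{\bf Our Contributions.} We prove the theorem, under the same assumptions, in
three short steps.
\begin{enumerate}
	\item Almost every transaction has a strict favorite tier, so expected demand
	is continuous (Lemma~\ref{lem:cont}).
	\item Among the prices at which no tier overflows, take those with the least
	sum. They are stable, since a tier with spare room and a positive price could
	be made cheaper (Theorem~\ref{thm:exist}).
	\item If $p_{j+1}>\mu_jp_j$, then tier $j+1$ attracts only transactions that
	keep more than a $\mu_j$ fraction of their value between delays $d_j$ and
	$d_{j+1}$. For large $d_{j+1}$ these are too few to fill it
	(Theorem~\ref{thm:main}).
\end{enumerate}
The proof has no iterative process, fixed point theorem, potential function or
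union bound, and it does not need demand to exceed throughput. It also gives an
explicit sufficient condition on each pair of consecutive delays.

Three companion results, which the main proof does not use, have short proofs as
well. For regular demand and fixed sizes and delays, the stable prices are
unique (Theorem~\ref{thm:unique}). If in addition demand exceeds throughput, the
steady state of the main theorem implements the intended diversity policy
(Corollary~\ref{cor:policy}). Finally, the delays in the main theorem can be
chosen minimal (Theorem~\ref{thm:minimal}), a result stated in~\cite{KKLP} with
its proof omitted. Our theorems and corollary are numbered like their
counterparts there. All of them concern steady states; we make no claim about
the convergence of the block-by-block updates.

\subsection{Related Work}

The model and the results reproved here are due to~\cite{KKLP}, and we know of
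no other proof of their main theorem. Our third step is a streamlined form of
their closing calculation, which also compares the utilities of a transaction in
two adjacent tiers. The framework for analyzing fee mechanisms goes back to
Roughgarden~\cite{Roughgarden}, and later work studies patient or time-sensitive
users in other models~\cite{PS,BN,Guo}.

The idea of our second step is classical. Improving a one-sided solution one
coordinate at a time underlies the methods of Oliker and Prussner~\cite{OP} and
of Caffarelli, Kochengin and Oliker~\cite{CKO}, surveyed in~\cite{MT}, and the
theory of gross substitutes~\cite{KC,GSV}. The iteration in~\cite{KKLP} is of the
same family; we replace it with the choice of an extremal point. Another
standard way to obtain prescribed demands is to minimize a convex dual function,
as in semi-discrete optimal transport~\cite{AHA,Wolansky}, demand
inversion~\cite{Li} and multidimensional fee markets~\cite{DECA}. That route also
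leads to Theorem~\ref{thm:exist}, but on top of the absence of ties it needs the
dual function and a formula for its derivative. For uniqueness we look at the set
of tiers whose price has dropped, as do~\cite{KKLP} and the connected substitutes
argument of Berry, Gandhi and Haile~\cite{BGH}. No result of these papers is used
in our proofs.

\section{Preliminaries}

We recall the steady-state model of~\cite{KKLP}.

\subsection{Tiers and Demand}

A \emph{blockchain} $(\vecc B,\vecc d,\vecc p)$ has tiers $[k]=\{1,\dots,k\}$
with sizes $B_j>0$, real delays $1\le d_1<\dots<d_k$ and prices $p_j\ge0$. Its
\emph{throughput} is $B=\sum_jB_j$. A \emph{load} $(n,F)$ consists of $n\ge1$
transactions per block, whose value functions $v$ are drawn independently from
$F$. The utilities of a transaction are
\[
	u_0=0
	\qquad\text{and}\qquad
	u_j=v(d_j)-p_j\quad\text{for }j\in[k],
\]
where tier $0$ stands for staying out. Each transaction picks a tier of maximum
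utility; the tie-breaking rule will not matter. We write $D_j$ for the expected
number of transactions that pick tier $j$ (denoted $\mathbb E[T_j]$
in~\cite{KKLP}). All probabilities below refer to a single draw from $F$.

\subsection{Regular Loads}

\begin{definition}[Regularity]
A load is \emph{regular} if $v(d)=v_0\,h(d)$ for a random pair $(v_0,h)$ such
that:
\begin{itemize}
	\item the discount $h:[1,\infty)\to[0,1]$ is continuous, strictly decreasing
	and tends to $0$;
	\item given $h$, the base value $v_0\in[0,1]$ has a density, which is
	positive on $[0,1]$.
\end{itemize}
\end{definition}

Note that $h(d)>h(d+1)\ge0$, so discounts are positive. The positivity of the
density will be needed only for uniqueness.

\subsection{Compatibility and Stability}

\begin{definition}[Compatible, stable]
A blockchain is \emph{compatible} with a load if $D_j\le B_j$ for all $j\in[k]$.
It is \emph{(EIP-1559) stable} if it is compatible and $p_j=0$ whenever
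$D_j<B_j$.
\end{definition}

When the sizes and delays are fixed, we apply these terms to the price vector.

\section{Tiered Pricing has a Diverse Steady State}

We first study prices for fixed delays and then choose the delays. The proof of
the main result consists of Lemma~\ref{lem:cont} and Theorems~\ref{thm:exist}
and~\ref{thm:main}.

\subsection{Demand is Continuous}

\begin{lemma}\label{lem:cont}
For a regular load and any $j\in[k]$,
\begin{equation}\label{eq:demand}
	D_j=n\cdot\prob{u_j>u_\ell\text{ for all }\ell\in\{0,\dots,k\}\setminus\{j\}},
\end{equation}
and $D_j$ is continuous in $(\vecc d,\vecc p)$.
\end{lemma}

\begin{proof}
Given $h$, the utilities $u_1,\dots,u_k,u_0$ are affine functions of $v_0$ with
distinct slopes $h(d_1)>\dots>h(d_k)>0$. Ties therefore occur at only finitely
many $v_0$ and have probability zero, which gives~\eqref{eq:demand}. Utilities
are continuous in $(\vecc d,\vecc p)$, so a transaction without ties ranks the
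tiers in the same way at all nearby delays and prices. Hence, along any sequence
tending to $(\vecc d,\vecc p)$, the indicator of the event in~\eqref{eq:demand}
converges almost surely to its value at $(\vecc d,\vecc p)$, and bounded
convergence applies.
\end{proof}

\subsection{The Cheapest Compatible Prices are Stable}

\begin{theorem}\label{thm:exist}
For any sizes $\vecc B$, delays $\vecc d$ and regular load, there is a stable
price vector.
\end{theorem}

\begin{proof}
The compatible price vectors in $[0,1]^k$ form a compact set, by
Lemma~\ref{lem:cont}. It contains $(1,\dots,1)$, where every $D_j$ is zero
by~\eqref{eq:demand}. Let $\vecc p$ minimize $\sum_jp_j$ over this set. If
$D_j<B_j$ and $p_j>0$ for some $j$, lower $p_j$ slightly. By continuity tier $j$
stays within its size, and by~\eqref{eq:demand} no other tier gains demand. The
new vector is compatible and has a smaller sum, a contradiction.
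\end{proof}

Conversely, stable prices are the cheapest compatible ones in every coordinate.

\begin{theorem}\label{thm:unique}
Fix sizes $\vecc B$, delays $\vecc d$ and a regular load. If $\vecc p$ is stable
and $\vecc q$ is compatible, then $p_j\le q_j$ for all $j\in[k]$. In particular,
the stable price vector is unique.
\end{theorem}

\begin{proof}
Suppose that $J=\{j\in[k]:p_j>q_j\}$ is nonempty, and let
$\delta=\min_{j\in J}(p_j-q_j)$. With utilities taken at $\vecc p$, set
\[
	A=\max_{j\in J}u_j-\max_{j\in\{0,\dots,k\}\setminus J}u_j .
\]
At $\vecc p$, a transaction picks a tier in $J$ only if $A\ge0$, and these tiers
are full because their prices are positive. At $\vecc q$, it picks a tier in $J$
whenever $A>-\delta$. Hence
\[
	\sum_{j\in J}B_j\le n\prob{A\ge0}\le n\prob{A>-\delta}\le\sum_{j\in J}B_j ,
\]
so $\prob{A\ge0}>0$ and $\prob{-\delta<A<0}=0$. But for fixed $h$, $A$ is
continuous in $v_0$ and is at most $-\delta$ at $v_0=0$. If it is nonnegative
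for some $v_0\in[0,1]$, it must therefore lie in $(-\delta,0)$ on an open
subinterval of $[0,1]$, which has positive probability given $h$. Averaging over
$h$, we see that $\prob{A\ge0}>0$ forces $\prob{-\delta<A<0}>0$, a contradiction.
\end{proof}

\subsection{Long Delays Separate the Prices}

We now come to the main theorem.

\begin{theorem}\label{thm:main}
For any sizes $\vecc B$, factors $\lambda_j>1$ and $\mu_j\in(0,1)$, and regular
load, there is a compatible and stable blockchain $(\vecc B,\vecc d,\vecc p)$
with $d_1=1$ that satisfies~\eqref{eq:goal} for all $j\in[k-1]$.
\end{theorem}

\begin{proof}
Set $d_1=1$.\footnote{This is the first delay of the mechanism in~\cite{KKLP},
although the proof there writes $d_1=0$. The present proof can start from any
delay at which the discounts are defined.} Given $d_j$, choose
$d_{j+1}\ge\lambda_jd_j$ so large that
\begin{equation}\label{eq:delays}
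	n\cdot\prob{h(d_{j+1})>\mu_j\,h(d_j)}<B_{j+1}.
\end{equation}
This is possible by bounded convergence, since $h(d_j)>0$ and $h(d)\to0$. Let
$\vecc p$ be stable prices for these delays, from Theorem~\ref{thm:exist}.

A transaction that picks tier $j+1$ has $u_{j+1}\ge u_j$ and $u_{j+1}\ge0$.
Averaging with weights $\mu_j$ and $1-\mu_j$ gives $u_{j+1}\ge\mu_ju_j$, that is,
\[
	v_0\bigl(h(d_{j+1})-\mu_j\,h(d_j)\bigr)\ge p_{j+1}-\mu_jp_j .
\]
If $p_{j+1}>\mu_jp_j$, then every such transaction has $h(d_{j+1})>\mu_jh(d_j)$,
so $D_{j+1}<B_{j+1}$ by~\eqref{eq:delays}. Since $p_{j+1}>0$, this contradicts
stability.
\end{proof}

The proof shows that \emph{any} delays with $d_{j+1}\ge\lambda_jd_j$
and~\eqref{eq:delays} will do. This condition is often easy to check.

\begin{example}
Take a regular load with $h(d)=\gamma^{d-1}$, where $\gamma$ is random and
$0<\gamma\le\gamma_*$ for a constant $\gamma_*<1$. For
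$d_{j+1}=\max\{\lambda_jd_j,\ d_j+\ln\mu_j/\ln\gamma_*\}$ the probability
in~\eqref{eq:delays} is zero, so the same delays work for all $n$ and $\vecc B$.
\end{example}

In the terminology of~\cite{KKLP}, a \emph{diversity policy} is a set of clauses
$(a_j,d_j,p_j)$ with $a_j,p_j\in(0,1]$ and $d_j\ge1$. It is \emph{implemented}
if, for each clause, at least $a_jB$ transactions in expectation obtain a utility
$u$ with $u\ge v(d_j)-p_j>0$.

\begin{corollary}\label{cor:policy}
Let the load be regular with $n>B$, and let $B_j=a_jB$, where $a_j>0$ and
$\sum_ja_j=1$. Then the blockchain of Theorem~\ref{thm:main} implements the
policy $\{(a_j,d_j,p_j)\}_{j\in[k]}$, whose clauses satisfy~\eqref{eq:goal}.
\end{corollary}

\begin{proof}
If some price were zero, almost every transaction would have positive utility in
that tier, and we would get $\sum_{j\in[k]}D_j=n>B$, against compatibility. So
all prices are positive, and stability gives $D_j=a_jB$. Every transaction counted
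in~\eqref{eq:demand} obtains utility $v(d_j)-p_j>0$, which also shows that
$p_j<1$.
\end{proof}

The delays chosen in Theorem~\ref{thm:main} may be longer than necessary. A
second minimization removes the slack.

\begin{theorem}\label{thm:minimal}
Under the assumptions of Theorem~\ref{thm:main}, among all blockchains that
satisfy its conclusion there is one with least total delay $\sum_jd_j$. In
particular, none of its delays can be lowered, with the others fixed, without
losing stability or~\eqref{eq:goal}, even if the prices are readjusted.
\end{theorem}

\begin{proof}
Let $S$ be the total delay of one such blockchain. Consider the pairs
$(\vecc d,\vecc p)$ with $d_1=1$, $\sum_jd_j\le S$ and $\vecc p\ge0$ that
satisfy~\eqref{eq:goal} and the stability conditions
\[
	D_j\le B_j
	\qquad\text{and}\qquad
	p_j(B_j-D_j)=0
	\qquad\text{for all }j\in[k].
\]
This set is nonempty. It is bounded, since $p_j\ge1$ would give $D_j=0$ and
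violate the last equation. It is closed by Lemma~\ref{lem:cont}, which applies at
every limit point because $d_1=1$ and $d_{j+1}\ge\lambda_jd_j$ keep the delays
strictly increasing. Hence $\sum_jd_j$ attains a minimum on it.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHA}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20:61--76, 1998.

\bibitem{BN}
M.~Babaioff and N.~Nisan.
On the welfare of EIP-1559 with patient bidders.
arXiv:2502.20031, 2025.

\bibitem{BGH}
S.~Berry, A.~Gandhi, and P.~Haile.
Connected substitutes and invertibility of demand.
\emph{Econometrica}, 81(5):2087--2111, 2013.

\bibitem{EIP}
V.~Buterin, E.~Conner, R.~Dudley, M.~Slipper, I.~Norden, and A.~Bakhta.
EIP-1559: Fee market change for ETH 1.0 chain.
Ethereum Improvement Proposals, 2019.

\bibitem{CKO}
L.~Caffarelli, S.~Kochengin, and V.~Oliker.
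On the numerical solution of the problem of reflector design with given
far-field scattering data.
\emph{Contemporary Mathematics}, 226:13--32, 1999.

\bibitem{DECA}
T.~Diamandis, A.~Evans, T.~Chitra, and G.~Angeris.
Designing multidimensional blockchain fee markets.
In \emph{Advances in Financial Technologies (AFT)}, LIPIcs 282, 4:1--4:23, 2023.

\bibitem{GSV}
A.~Galichon, L.~Samuelson, and L.~Vernet.
Monotone comparative statics for equilibrium problems.
arXiv:2207.06731, 2022.

\bibitem{Guo}
D.~D. Guo.
Temporal liquidity crossing for blockchains: An EIP-1559 extension for admission
below the base fee.
arXiv:2610.30595, 2026.

\bibitem{KC}
A.~Kelso and V.~Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica}, 50(6):1483--1504, 1982.

\bibitem{KKLP}
A.~Kiayias, E.~Koutsoupias, P.~Lazos, and G.~Panagiotakos.
Tiered mechanisms for blockchain transaction fees.
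arXiv:2304.06014, 2023.

\bibitem{Li}
L.~Li.
A general method for demand inversion.
arXiv:1802.04444, 2018.

\bibitem{MT}
Q.~M\'erigot and B.~Thibert.
Optimal transport: discretization and algorithms.
arXiv:2003.00855, 2020.

\bibitem{OP}
V.~Oliker and L.~Prussner.
On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its
discretizations, I.
\emph{Numerische Mathematik}, 54:271--293, 1989.

\bibitem{PS}
P.~Penna and M.~Schneider.
Serial monopoly on blockchains with quasi-patient users.
arXiv:2405.17334, 2024.

\bibitem{Roughgarden}
T.~Roughgarden.
Transaction fee mechanism design.
In \emph{ACM Conference on Economics and Computation (EC)}, 2021.

\bibitem{Wolansky}
G.~Wolansky.
Semi-discrete optimal transport.
arXiv:1911.04348, 2019.

\end{thebibliography}

\end{document}
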